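# Projection pursuit under Gaussian noise: when is a convolution a finite product?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection pursuit represents a density as an elliptical density times functions of single linear forms. Touboul (2009) uses it to rewrite Gaussian convolutions as infinite products. We ask when the product can be finite. Let $f_t$ be the density of $X+\sqrt t\,Z$, where $X$ is an arbitrary random vector and $Z$ is standard normal. With a Gaussian instrumental density, the set of $t$ for which $f_t$ is a finite product is either $(0,\infty)$ or discrete. The first case occurs exactly when $X$ has independent components in orthogonal subspaces, each Gaussian except along one direction. An example built on the golden ratio shows that the discrete set can be infinite. With an elliptical instrumental density, the set is either $(0,\infty)$ or countable, and exactly three further families appear. Applications concern the stopping of the algorithm and the representation of optimal denoisers by shallow networks.

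## 1. Outline of the article

### 1.1. Huber's synthetic approach

Let $f$ be a density on $\mathbb R^d$, $d\ge2$, and write $f_a$ for its marginal along $a\neq0$. Friedman et al. (1984) and Huber (1985) start from an instrumental density $g^{(0)}=g$ and correct one marginal at a time:

$$g^{(k)}(x)=g^{(k-1)}(x)\,\frac{f_{a_k}(a_k\cdot x)}{g^{(k-1)}_{a_k}(a_k\cdot x)}.\tag{1.1}$$

Huber's rule takes $a_k$ to maximise the relative entropy $K(f_a,g_a^{(k-1)})$. The algorithm *stops* when $g^{(k)}=f$. In that case

$$f(x)=g(x)\prod_{i=1}^N r_i(a_i\cdot x)\tag{1.2}$$

for some finite $N$. The factors $r_i(a_i\cdot x)$ are called ridge functions.

### 1.2. Touboul's approach

Touboul (2009) allows $g$ to be elliptical, selects the *co-vectors* $a_k$ by minimising a $\Phi$-divergence, and proposes a test for the stopping of (1.1). In his Section 3.5, following Huber, he considers densities obtained by adding noise, and writes the convolution as the limit of the products $g^{(k)}$. His noise is elliptical and has independent coordinates in every orthonormal basis, so it is Gaussian by Maxwell's theorem.

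He also asserts (Lemma F.8) that the co-vectors are orthogonal when the algorithm stops within $d$ steps. This cannot hold in general, because the algorithm is affine equivariant. We will see that it becomes true for Huber's rule when stopping persists under noise. None of our proofs depends on the results of his article.

### 1.3. Proposal

We ask: *for which signals, and at which noise levels, is the convolution a finite product (1.2)?* Two examples show what is involved.

**Example 1.1.** Take any vectors $a_1,\dots,a_N$. Let $X$ take the values $y=\sum\pm a_i$, each choice of signs having probability proportional to $e^{|y|^2/2}$. Then $X+Z$ has density proportional to $e^{-|x|^2/2}\prod_i\cosh(a_i\cdot x)$. So a single noise level restricts neither the number of directions nor their angles.

**Example 1.2.** Let $X\sim pN(m_1,\Sigma_1)+(1-p)N(m_2,\Sigma_2)$ with $\Sigma_1-\Sigma_2$ positive definite. At every noise level the density is a Gaussian density times $1+ce^{-Q}$, where $Q$ is a positive definite quadratic form about some centre. It has the form (1.2) with $g$ elliptical, although the law is in general not elliptical.

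We classify all signals for which (1.2) holds at every level, and show that for other signals it holds only exceptionally. The number of factors, the directions and the factors themselves may depend arbitrarily on the level.

The closest earlier result we know is Theorem 2 of Zach et al. (2023): a product of Gaussian-mixture ridge functions with orthogonal directions keeps its form under the heat flow. That is a sufficient condition within a parametric model. We obtain necessary and sufficient conditions with no model. Our results also resemble the Darmois–Skitovich theorem (see Kagan et al., 1973), but here independence is a conclusion.

The proofs study the complex zeros of $f_t$. For a product of ridge functions, these lie on hyperplanes. The heat equation forces the hyperplanes to balance wherever they cross, and positivity then leaves only right angles.

Several tools are borrowed. The operators that annihilate sums of ridge functions appear in Diaconis and Shahshahani (1984). Lemma B.2 is the easy half of the classical trace test (see Wood, 1984). The balance condition is of the kind met for Calogero–Moser systems (Calogero, 1975; Chalykh et al., 1999). A one-variable form of Lemma B.5 is in Papanicolaou et al. (2021).

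## 2. The model

### 2.1. Elliptical laws and exact levels

Let $X$ have an arbitrary law $\mu$ on $\mathbb R^d$, $d\ge2$. Let $Z\sim N(0,I)$ be independent of $X$, and let $f_t$ be the density of $X+\sqrt t\,Z$. Noise with another nonsingular covariance reduces to this case by a linear map.

An *elliptical density* is a density $g=\xi\circ Q$, where $Q(x)=(x-m)\cdot A(x-m)$, the matrix $A$ is positive definite, and $\xi$ is positive and continuous on $[0,\infty)$.

**Definition 2.1.** $E_{\rm ell}$ is the set of $t>0$ such that $f_t$ has the form (1.2) almost everywhere, with $g$ elliptical and the $r_i$ positive and measurable. $E_{\rm G}$ is defined in the same way with $g$ Gaussian.

Every quadratic polynomial is a finite sum of ridge functions. Hence $t\in E_{\rm G}$ means simply that $f_t$ is a finite product of ridge functions.

### 2.2. Four families

Gaussian laws may be degenerate, and constants count as Gaussian.

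**(F1) Split laws.** $X$ has the law of $S_1v_1+\dots+S_kv_k+W$, with $k\ge0$. The $S_i$ are non-Gaussian real variables, $W$ is Gaussian with covariance $\Sigma$, and all are independent. The vectors $v_i$ are nonzero and satisfy

$$v_i\cdot\Sigma^n v_j=0\qquad(i\ne j,\ n\ge0).\tag{2.1}$$

Equivalently, $X$ has independent components in orthogonal subspaces, each being Gaussian plus at most one independent scalar signal. In particular $k\le d$.

**(F2) Tilted spherical laws.** $\mu(dy)=e^{b\cdot y}\nu(dy)$, where $\nu$ is invariant under rotations about some point. The von Mises–Fisher laws are examples.

**(F3) Two nested Gaussians.** $\mu=pN(m_1,\Sigma_1)+(1-p)N(m_2,\Sigma_2)$, with $\Sigma_1-\Sigma_2$ positive definite and $p>0$. We allow $p>1$ when the combination is a probability measure.

**(F4) Quadratic perturbations.** The density of $\mu$ is a Gaussian density times a nonnegative quadratic polynomial with positive definite Hessian.

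## 3. Results

The proofs are in Appendix C.

### 3.1. Gaussian instrumental densities

**Theorem 3.1.** *The following are equivalent:*

*(a) $E_{\rm G}$ has an accumulation point in $(0,\infty)$;*

*(b) $E_{\rm G}=(0,\infty)$;*

*(c) $X$ is split.*

Condition (a) cannot be weakened to "$E_{\rm G}$ is infinite" (Example 4.1).

**Remark 3.1.** A finite mixture of univariate Gaussians with a common variance and at least two distinct means has complex zeros. Suppose that a product of such ridge functions equals $f_t$ on an interval of levels. By Proposition B.4, its directions are pairwise parallel or orthogonal. So the orthogonality assumed in Theorem 2 of Zach et al. (2023) is necessary, even if the directions may move with $t$.

### 3.2. Elliptical instrumental densities

**Theorem 3.2.** *The following are equivalent:*

*(a) $E_{\rm ell}$ is uncountable;*

*(b) $E_{\rm ell}=(0,\infty)$;*

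*(c) $\mu$ belongs to one of the families (F1)–(F4).*

Outside these families, therefore, (1.1) can stop at only countably many levels, whatever the divergence and whatever the elliptical instrumental density.

### 3.3. Stopping of the algorithm

**Corollary 3.1.** *Let $X$ have finite variance. At level $t$, run (1.1) with target $f_t$, starting from the Gaussian density with the same mean and covariance.*

1. *If $X$ is not split, then outside a discrete set of levels no choice of directions makes the algorithm stop.*
2. *If $X$ is split, Huber's rule stops at every level after exactly $k$ steps. Up to order and scale, the co-vectors are the pairwise orthogonal vectors $(\Sigma+tI)^{-1}v_i$.*

### 3.4. On the regression

The regression of the signal on the observation is given by Tweedie's formula (see Efron, 2011):

$$\mathbb E[X\mid X+\sqrt t\,Z=y]=y+t\nabla\log f_t(y).\tag{3.1}$$

**Corollary 3.2.** *Consider the levels $t$ at which (3.1) is a finite sum $\sum_i h_i(a_i\cdot y)$ with $h_i:\mathbb R\to\mathbb R^d$. They form all of $(0,\infty)$ if $X$ is split, and a discrete subset otherwise.*

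So a network with one hidden layer, of any finite width and with any activation functions, can be the exact denoiser over a range of noise levels only for split laws.

## 4. Examples

**Example 4.1 (infinitely many isolated levels).** Let $\tau$ be the golden ratio and $\lambda_n=(\tau^n,(-\tau)^{-n})\in\mathbb R^2$. Since $\lambda_{n+2}=\lambda_{n+1}+\lambda_n$, all the pairs $(\lambda_n,\lambda_{n+1})$ are bases of one lattice $\Gamma$. Let $\Lambda$ take the value $\lambda\in\Gamma$ with probability proportional to $e^{-|\lambda|^2/2}$. Put $X=\Lambda+(\eta,0)$, with $\eta\sim N(0,1)$ independent of $\Lambda$.

With $C_t=\operatorname{diag}(1/(1+t),1/t)$,

$$f_t(x)\propto e^{-x\cdot C_tx/2}\sum_{\lambda\in\Gamma}\exp\Big(\lambda\cdot C_tx-\tfrac12\lambda\cdot(I+C_t)\lambda\Big).$$

The vectors $\lambda_n,\lambda_{n+1}$ are orthogonal for $I+C_t$ exactly when $\tau^{4n+2}=(1+t)^2/(t(2+t))$, that is, at

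$$t_n=(1-\tau^{-4n-2})^{-1/2}-1,\qquad n\ge0.$$

At $t=t_n$ the sum is the product of two series $\vartheta(\zeta)=\sum_{j\in\mathbb Z}e^{j\zeta-\kappa j^2/2}$, with suitable $\kappa>0$, evaluated at $\zeta=C_t\lambda_n\cdot x$ and $\zeta=C_t\lambda_{n+1}\cdot x$. Hence $t_n\in E_{\rm G}$.

Each $\vartheta$ vanishes at $\kappa/2+i\pi$, where the terms $j$ and $1-j$ cancel. The two directions are not parallel, and at $t=t_n$

$$C_t\lambda_n\cdot C_t\lambda_{n+1}=\tau^{-2n-1}\Big(\frac1{t(2+t)}-\frac1{t^2}\Big)\ne0.$$

By Proposition B.4, $E_{\rm G}\neq(0,\infty)$. So $E_{\rm G}$ is infinite and discrete, and it accumulates at $0$. Replacing $X$ by $X+\sqrt\varepsilon Z'$, with $Z'$ an independent copy of $Z$, gives smooth densities that are not split and have arbitrarily many exact levels.

**Example 4.2 (positivity is essential).** Put $\delta=(\frac{d-1}2,\frac{d-3}2,\dots,-\frac{d-1}2)$. By the Vandermonde identity, summing over permutations $\pi$ of the coordinates,

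$$\sum_{\pi}\operatorname{sgn}(\pi)\,e^{-|x-\pi\delta|^2/2t}\ \propto\ e^{-|x|^2/2t}\prod_{i<j}\sinh\frac{x_i-x_j}{2t}.$$

For $d\ge3$, this signed Gaussian mixture is at every level a finite product with oblique directions. The identities of Macdonald (1972) give periodic examples. Theorem 3.1 is thus not a consequence of the heat equation alone.

**Limits of the results.** We treat exact representations of the population density, not approximate ones. In Theorem 3.2 the instrumental density is free, so we do not claim that a moment-matched algorithm stops on (F2)–(F4). We do not know whether "uncountable" in that theorem can be replaced by condition (a) of Theorem 3.1.

## Conclusion

Apart from exceptional levels, a Gaussian convolution is a finite product of ridge functions only when the signal splits orthogonally. Allowing an elliptical factor adds three explicit families and nothing else.

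## Appendix A. Reminders

On $\mathbb C^d$, the product $z\cdot w=\sum z_jw_j$ is bilinear. The function

$$F(z,t)=(2\pi t)^{-d/2}\int e^{-(z-y)\cdot(z-y)/2t}\,\mu(dy)$$

is holomorphic on $\mathbb C^d\times\{\operatorname{Re}t>0\}$ and satisfies $\partial_tF=\frac12\Delta F$. For $t>0$ it extends $f_t$ and is bounded by $(2\pi t)^{-d/2}e^{|\operatorname{Im}z|^2/2t}$, so it has order at most 2. Its zero set $\mathcal Z_t\subset\mathbb C^d$ is invariant under conjugation and **contains no real point**.

We use the following standard facts.

**(A1)** (Chirka, 1989.) An analytic set has a locally finite family of irreducible components. Its smooth points lying on a given component form a connected dense subset of that component. It is a countable union of connected manifolds.

**(A2)** (Hadamard; see Levin, 1996.) If the quotient of two entire functions of order at most 2 is entire and zero-free, it equals $e^q$ with $q$ a polynomial of degree at most 2. In several variables this follows by restriction to lines. The order of a canonical product is the exponent of convergence of its zeros.

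**(A3)** (Gundersen, 1988, Corollary 2.) Let $\Xi\not\equiv0$ be entire on $\mathbb C$ of order at most 1, and let $\varepsilon>0$. Then $|\Xi^{(j)}(u)/\Xi(u)|\le|u|^{j\varepsilon}$ for $j=1,2$ on a sequence of circles $|u|=r_n\to\infty$.

**(A4)** (Stam, 1959; Carlen and Soffer, 1991.) For a centred variable $U$ of variance 1, let $D(U)$ be its relative entropy with respect to $N(0,1)$. Let the $U_i$ be independent such variables with $D(U_i)<\infty$, and let $\sum\theta_i^2=1$. Then $D(\sum\theta_iU_i)\le\sum\theta_i^2D(U_i)$. If at least two $\theta_i$ are nonzero, equality forces the corresponding $U_i$ to be Gaussian.

## Appendix B. Study of the complex zeros

A *wall* is a complex hyperplane $\{a\cdot z=c\}$ whose normal $a$ is a real unit vector. If it lies in $\mathcal Z_t$, then $c\notin\mathbb R$. A level $t$ is *flat* if $\mathcal Z_t$ is a union of walls, possibly empty.

**Lemma B.1.** *(i) If $t\in E_{\rm G}$, or if $\nabla\log f_t$ is a finite sum of vector-valued ridge functions, then $t$ is flat.*

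*(ii) If $t\in E_{\rm ell}$ with $g=\xi\circ Q$, every irreducible component of $\mathcal Z_t$ is a wall or a quadric $\{Q=\rho\}$ with $\rho\notin[0,\infty)$.*

*Proof.* Near a smooth point $p$ of $\mathcal Z_t$, write $F=w^\kappa G$ with $\nabla w(p)\ne0$ and $G(p)\neq0$. Let $L$ be a differential operator of order $n\geq1$, with polynomial coefficients and no term of order zero, such that $L\log f_t=0$. The meromorphic function $L\log F$ vanishes on $\mathbb R^d$, hence identically. Its pole of order $n$ along $\{w=0\}$ must cancel, so

$$\text{the principal symbol of }L\text{ vanishes at }(p,\nabla w(p)).\tag{B.1}$$

Next, suppose that a continuous function $u$ equals $\sum_{i\le N}h_i(a_i\cdot x)$ almost everywhere. Take real vectors $v_i\perp a_i$ and put $\mathcal D=\partial_{v_1}\cdots\partial_{v_N}$. The iterated differences of $u$ along multiples of the $v_i$ vanish almost everywhere, hence everywhere. So $\mathcal Du=0$ as a distribution. If $\nabla w(p)$ is proportional to none of the $a_i$, we can choose the $v_i$ with $v_i\cdot\nabla w(p)\ne0$.

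In case (i), this choice contradicts (B.1), with $L=\mathcal D$ under the first hypothesis and $L=\partial_j\mathcal D$, where $\partial_jw(p)\ne0$, under the second. So $\nabla w(p)$ is proportional to some $a_i$.

In case (ii), we have $\mathcal D\log f_t=\mathcal D\log g$. For a real skew-symmetric matrix $M$, the vector field $R=(A^{-1}M(x-m))\cdot\nabla$ annihilates $\log g$. The map $[R,\cdot\,]$ preserves the finite-dimensional space of homogeneous constant-coefficient operators of order $N$. Let $\chi$ be its characteristic polynomial on that space. Since $R\mathcal D'\log g=[R,\mathcal D']\log g$ for every such operator $\mathcal D'$, the Cayley–Hamilton theorem gives $\chi(R)\mathcal D\log f_t=0$.

Now $p\ne m$, because $m$ is real. If $\nabla w(p)$ is not proportional to $A(p-m)$, we can choose $M$ with $Rw(p)\neq0$. By (B.1) with $L=\chi(R)\mathcal D$, the vector $\nabla w(p)$ is therefore proportional to some $a_i$ or to $\nabla Q(p)$.

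These are finitely many analytic conditions. By (A1), one of them holds along the whole component, so $a_i\cdot z$ or $Q$ is constant on it. Every component of $\{Q=0\}$ contains the real point $m$, and the other level sets of $Q$ are irreducible. The lemma follows. ∎

**Lemma B.2.** *Let $\Psi(z,s)$ be holomorphic for $z=(z_1,z')\in\mathbb C^d$ and small $s$. Suppose that the zero set of $\Psi(\cdot,s_n)$ is a union of complex hyperplanes, for nonzero $s_n\to0$. Let $U\subset\mathbb C^{d-1}$ be a ball such that $\Psi(\cdot,0)$ has no zero on $\{|z_1-c|=\varepsilon\}\times\overline U$. Then, for all small $s$,*

$$\sigma(z',s)=\frac1{2\pi i}\oint_{|z_1-c|=\varepsilon}z_1\,\frac{\partial_1\Psi}{\Psi}\,dz_1$$

*is an affine function of $z'\in U$.*

*Proof.* The integral is holomorphic in $(z',s)$, and it is the sum of the zeros in the disc. Take $s=s_n$ with $n$ large. A zero hyperplane that meets the disc over $U$ cannot meet the circle over $U$. It is therefore the graph of an affine function of $z'$ that stays in the disc. So $\sigma(\cdot,s_n)$ is affine. The second derivatives of $\sigma$ in $z'$ vanish at the $s_n$, hence for all small $s$. ∎

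For the next lemma, $\Omega$ is either the real plane or the interior of an ellipse centred at $0$. Let $\mathcal L$ be a locally finite family of lines that meet $\Omega$ and avoid $0$, and suppose it is invariant under $y\mapsto-y$. The *curves* are these lines and $\partial\Omega$.

We call $\mathcal L$ *balanced* if the following holds whenever a line $\ell\in\mathcal L$ meets other curves at a point of $\overline\Omega$. With $\theta_j\in(0,\pi)$ the oriented angles from $\ell$ to their tangents, there are weights $\kappa_j>0$ such that

$$\sum_j\kappa_j\cot\theta_j=0.\tag{B.2}$$

**Lemma B.3.** *Let $\mathcal L$ be balanced. If $\Omega$ is the plane, any two lines of $\mathcal L$ are parallel or perpendicular. If $\Omega$ is bounded, $\mathcal L$ is empty.*

*Proof.* The lines cut $\Omega$ into convex cells. At a corner of angle $\theta$, one of the two sides lies on a line $\ell$. All other curves through the corner make angles in $[\theta,\pi)$ with $\ell$, measured from $\ell$ across the cell. By (B.2), $\theta\le\pi/2$, and if $\theta=\pi/2$ then only two curves pass through the corner.

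The boundary of a bounded cell turns through $2\pi$ in total, and through at least $\pi/2$ at each corner. A bounded cell with two parallel straight sides has at least four corners. It is therefore a rectangle.

We may assume that $\mathcal L$ is nonempty and, if $\Omega$ is the plane, that it contains two nonparallel lines. The cell containing $0$ is then bounded and centrally symmetric, and it has a straight side on some line $\ell$. It has a parallel side on $-\ell$, so it is a rectangle.

Only two curves pass through each of its corners, so the corners lie inside $\Omega$. The next cell in the strip between $\ell$ and $-\ell$ thus has two right angles, with sides on $\ell$ and $-\ell$. It is a rectangle if bounded, and a half-strip otherwise. We continue in both directions along the strip.

If $\Omega$ is bounded, we obtain infinitely many lines, contrary to local finiteness. If $\Omega$ is the plane, these cells fill the strip, so every line that crosses $\ell$ is perpendicular to it. ∎

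**Proposition B.4.** *If the flat levels accumulate at $t_0>0$, then $t_0$ is flat, and any two walls in $\mathcal Z_{t_0}$ have parallel or orthogonal normals.*

*Proof.* Let $t_n\to t_0$ be flat levels with $t_n\neq t_0$. By Hurwitz's theorem, each $p\in\mathcal Z_{t_0}$ is a limit of points $p_n\in\mathcal Z_{t_n}$. Walls of $\mathcal Z_{t_n}$ through the $p_n$ converge, along a subsequence, to a wall through $p$ contained in $\mathcal Z_{t_0}$. So $t_0$ is flat.

Let $H$ be a wall of multiplicity $\kappa$. After a real rotation, $H=\{z_1=c\}$ and $F(\cdot,t_0)=(z_1-c)^\kappa G$. Apply Lemma B.2 to $F(z,t_0+s)$ on a small polydisc that meets no other wall. At $t_0$,

$$\frac{\partial_tF}F=\frac{\kappa(\kappa-1)}{2(z_1-c)^2}+\frac{\kappa}{z_1-c}\,\frac{\partial_1G}G+\frac{\Delta G}{2G}.$$

Integration by parts gives

$$\partial_s\sigma(z',0)=-\frac1{2\pi i}\oint\frac{\partial_tF}{F}\,dz_1=-\kappa\,\frac{\partial_1G}G(c,z').$$

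So the meromorphic function $\partial_1G/G$ on $H$ is affine, and in particular it has no pole.

Let $H'$ be a wall not parallel to $H$, and rotate so that the two normals span the plane of $e_1,e_2$. The walls other than $H$ that contain $H\cap H'$ have normals $e_1\cos\theta_j+e_2\sin\theta_j$, with $0<\theta_j<\pi$, and multiplicities $\kappa_j$. A generic point $p$ of $H\cap H'$ lies on no further wall. Near $p$, on $H$,

$$\frac{\partial_1G}G=\frac{\sum_j\kappa_j\cot\theta_j}{z_2-p_2}+\text{a holomorphic function}.$$

Hence (B.2) holds for these walls.

Now fix two nonparallel walls $\{a\cdot z=c\}$ and $\{a'\cdot z=c'\}$. Let $V$ be the real span of $a$ and $a'$. Choose $x_0\in V$ with $a\cdot x_0=\operatorname{Re}c$ and $a'\cdot x_0=\operatorname{Re}c'$. Let $\mathcal L$ consist of the lines $\{y\in V:b\cdot y=\beta\}$, with $b\in V$ a unit vector and $\beta\in\mathbb R$, such that the wall $\{b\cdot(z-x_0)=i\beta\}$ lies in $\mathcal Z_{t_0}$.

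This family is locally finite, and it contains the lines given by our two walls. It is symmetric by conjugation, and it avoids $0$ because $x_0$ is real. If two of its lines cross at $y$, every wall containing the intersection of their two walls has its normal in $V$ and passes through $x_0+iy$. It therefore gives a line of $\mathcal L$ through $y$. So $\mathcal L$ is balanced, and Lemma B.3 gives $a\perp a'$. ∎

Call $t>0$ *regular* if, at every $p\in\mathcal Z_t$, the lowest homogeneous term of the Taylor series of $F(\cdot,t)$ is a harmonic polynomial.

**Lemma B.5.** *All but countably many levels are regular.*

*Proof.* Suppose that the lowest term at $(p,t)$ has degree $n$ and is not harmonic. Then some spatial derivative $\psi=\partial^\alpha F$ with $|\alpha|=n-2$ satisfies, at $(p,t)$,

$$\psi=0,\qquad\nabla\psi=0,\qquad\partial_t\psi=\tfrac12\Delta\psi\ne0.$$

For each $\alpha$, the set $\{\psi=0,\ \partial_t\psi\ne0\}$ is covered by countably many holomorphic graphs $t=T(z)$. Our level is a critical value of one of these functions $T$. By (A1), applied to its critical set, each $T$ has countably many critical values. ∎

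**Lemma B.6.** *If $t\in E_{\rm ell}$ is regular, all components of $\mathcal Z_t$ are simple, and they are either all walls or all quadrics.*

*Proof.* Translate so that $m=0$. All components are smooth. So the lowest term at a point is, up to a constant, the product of the tangent linear forms of the components through it, with multiplicities.

A nonzero harmonic polynomial is not divisible by $(b\cdot\zeta)^2$ when $b\cdot b\ne0$. Indeed, if it is exactly divisible by the power $\kappa\ge2$, its Laplacian is exactly divisible by the power $\kappa-2$. Hence walls are simple and no quadric is tangent to a wall. Quadrics are also simple, since $Ap\cdot Ap\neq0$ at their generic points $p$.

Suppose that a wall $H=\{a\cdot z=c\}$ and a quadric $Y=\{Q=\rho\}$ both occur.

*Case $d\ge3$.* The form $Q$ is nondegenerate on $a^\perp$, and there is no tangency. So $H\cap Y$ is a smooth irreducible quadric that spans $H$. Its generic point $p$ lies on no other component. The lowest term there is a multiple of $(a\cdot\zeta)(Ap\cdot\zeta)$, and harmonicity gives $Aa\cdot p=0$. Hence $H=\{Aa\cdot z=0\}$. This wall contains the real point $0$, which is impossible.

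*Case $d=2$.* A homogeneous harmonic polynomial is a combination of $(\zeta_1\pm i\zeta_2)^n$. If it vanishes on a real line, its zero set consists of $n$ real lines at equal angles. So at any point of a wall, the components have real, equally spaced tangent directions.

The set $H\cap Y$ consists of two points. At each of them the normal $Ap$ is proportional to a real vector, so $p=\sqrt\rho\,v$ with $v$ real. Hence $c^2/\rho>0$. The conjugate wall gives $\bar c^{\,2}/\rho>0$, so $c^2$ is real. As $c\notin\mathbb R$, it follows that $c$ is purely imaginary, $\rho<0$, and $H\cap Y\subset i\mathbb R^2$.

This applies to every wall and every quadric. In the plane $i\mathbb R^2$ they trace lines and concentric ellipses, and every line is a secant of every ellipse. Let $\Omega$ be the interior of the smallest ellipse. The lines form a symmetric family avoiding $0$, and it is balanced because $\sum_{j=1}^{n-1}\cot(j\pi/n)=0$. This contradicts Lemma B.3. ∎

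## Appendix C. Proofs

### Proof of Theorem 3.1

**(c) implies (b).** Put $a_i=(\Sigma+tI)^{-1}v_i$. This inverse is a polynomial in $\Sigma$, so (2.1) gives $a_i\cdot v_j=a_i\cdot a_j=0$ for $i\ne j$. Let $a_{k+1},\dots,a_d$ be a basis of $\{v_1,\dots,v_k\}^\perp$ that is orthogonal for $\Sigma+tI$. Then the whole basis $a_1,\dots,a_d$ is orthogonal for $\Sigma+tI$. The variables

$$U_i=a_i\cdot(X+\sqrt t\,Z),\qquad 1\le i\le d,\tag{C.1}$$

are therefore independent, with smooth positive densities. They are Gaussian exactly for $i>k$. So $f_t$ is a product of $d$ ridge functions.

**(b) implies (a)** trivially.

**(a) implies (c).** By Lemma B.1, it suffices to prove the following.

$$\text{If the flat levels accumulate at some }t_0>0,\text{ then }X\text{ is split.}\tag{C.2}$$

*Step 1: factorisation at $t_0$.* By Proposition B.4, we may rotate so that the normals of the walls in $\mathcal Z_{t_0}$ are exactly $e_1,\dots,e_k$. Put $G_i(\zeta)=F(\zeta e_i,t_0)$. The line $\mathbb Ce_i$ meets only the walls with normal $e_i$, because no wall contains $0$. So $F(\cdot,t_0)$ and $\prod G_i(z_i)$ have the same zeros with the same multiplicities. By (A2),

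$$F(z,t_0)=e^{q(z)}\prod_{i=1}^kG_i(z_i),\qquad \nabla q(z)=Bz+b,\tag{C.3}$$

with $B$ real symmetric and $b$ real. Each $G_i$ has a zero, so $\gamma_i=G_i'/G_i$ has a pole.

*Step 2: $(B^n)_{ij}=0$ for all $n$ and all distinct $i,j\le k$.* We remove the Gaussian factor by a transformation of Appell type. For small $s$, put $N_s=(I-sB)^{-1}$. Let $e^{q_s}$ be the solution of the heat equation with $q_0=q$ and $\nabla q_s(z)=N_s(Bz+b)$. Define $\Psi$ by

$$F(z,t_0+s)=e^{q_s(z)}\,\Psi(y,s),\qquad y=N_s(z+sb).$$

The function $h=Fe^{-q_s}$ satisfies $\partial_sh=\frac12\Delta h+\nabla q_s\cdot\nabla h$. Since $\partial_sy=N_s\nabla q_s$, the drift cancels in the variable $y$. Thus $u=\log\Psi$ satisfies

$$\partial_su=\frac12\sum_{i,j}(N_s^2)_{ij}\,(\partial_i\partial_ju+\partial_iu\,\partial_ju),\qquad N_s^2=\sum_{l\ge0}(l+1)s^lB^l.\tag{C.4}$$

Expand $u=\sum_l s^lu_l$, where $u_0=\sum_{i\le k}\log G_i(y_i)$ and the other $u_l$ are meromorphic. By (C.4), every $u_l$ depends only on $y_1,\dots,y_k$.

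Suppose the claim fails. Let $n\ge1$ be minimal for this, with $(B^n)_{12}\neq0$, say. Call a function *additive* if it is a sum of functions of one coordinate each. Comparing powers of $s$ in (C.4) shows inductively that $u_0,\dots,u_n$ are additive, and that

$$u_{n+1}=\text{an additive function}+\sum_{i<j\le k}(B^n)_{ij}\,\gamma_i(y_i)\gamma_j(y_j).$$

Apply Lemma B.2 to $\Psi$, with a small circle around a zero of $G_1$ of multiplicity $\kappa$, and with a ball $U$ whose closure avoids the zeros of the other $G_j$. The coefficient of $s^{n+1}$ in $\sigma$ is

$$-\frac1{2\pi i}\oint u_{n+1}\,dy_1=\text{constant}-\kappa\sum_{j=2}^k(B^n)_{1j}\,\gamma_j(y_j).$$

This must be affine. So $\gamma_2$ is affine, which is absurd since it has a pole.

*Step 3: return to $X$.* By Step 2, the spaces $V_i=\operatorname{span}\{B^ne_i:n\ge0\}$, $1\le i\le k$, are pairwise orthogonal and invariant under $B$. Let $V_0$ be the orthogonal complement of their sum. By (C.3), the components $Y_i\in V_i$ of $X+\sqrt{t_0}Z$ are independent, and $Y_0$ is Gaussian. Dividing characteristic functions by that of the noise, we see that the components $X_i$ of $X$ are independent and that $X_0$ is Gaussian.

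Fix $i\ge1$ and work in $V_i$. The density of $Y_i$ is $G_i(e_i\cdot x)$ times the exponential of a quadratic polynomial. Given $e_i\cdot Y_i$, the vector $Y_i$ is therefore Gaussian, with fixed covariance and affine mean. So $Y_i$ is $(e_i\cdot Y_i)v_i$ plus an independent Gaussian vector, for some $v_i\neq0$. The characteristic function of $X_i$ then has the form

$$\phi(\omega)=h(v_i\cdot\omega)\,e^{\,i\beta\cdot\omega-\omega\cdot C\omega/2},$$

with $\beta$ real, $C$ real symmetric, $h$ continuous and $h(0)=1$.

Since $|\phi|\le1$, the form $C$ is nonnegative on $v_i^\perp$. Suppose $w\in v_i^\perp$ and $w\cdot Cw=0$. Boundedness of $\phi$ on the lines $\omega+\mathbb Rw$, for small $\omega$, gives $Cw=0$. It follows that there is $\omega_0$ with $v_i\cdot\omega_0=1$ that is $C$-orthogonal to $v_i^\perp$. Then

$$\phi(\lambda\omega_0+w)=\phi(\lambda\omega_0)\,\phi(w)\qquad(\lambda\in\mathbb R,\ w\in v_i^\perp).$$

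So $S_i=\omega_0\cdot X_i$ is independent of the Gaussian family $(w\cdot X_i)_{w\perp v_i}$. The vector $W_i=X_i-S_iv_i$ is a linear function of that family. The variable $S_i$ is not Gaussian, because $G_i$ has a zero.

The covariance of $W=X_0+\sum W_i$ preserves each $V_i$, which gives (2.1). This proves (C.2). ∎

### Proof of Theorem 3.2

**(c) implies (b).** Theorem 3.1 covers (F1). For the other families it suffices to write $f_t=e^q\,\xi(Q)$, with $q$ quadratic and $\xi$ positive and continuous. Indeed, $f_t$ is bounded, so $\xi(Q)e^{-CQ}$ is integrable for large $C$, and $e^{q+CQ}$ is a finite product of ridge functions.

For (F2), place the centre of $\nu$ at $0$. Then

$$f_t(x)\propto e^{-|x|^2/2t}\int e^{(x+tb)\cdot y/t}\,e^{-|y|^2/2t}\,\nu(dy),$$

and the integral depends only on $|x+tb|$.

For (F3), the ratio of the second smoothed Gaussian density to the first is $ce^{-Q}$. Here $Q$ is positive definite because $(\Sigma_2+tI)^{-1}-(\Sigma_1+tI)^{-1}$ is.

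The laws (F4) are the laws whose characteristic function has the form

$$(1+i\beta\cdot\omega-\omega\cdot M\omega)\,e^{\,im\cdot\omega-\omega\cdot\Sigma\omega/2},\tag{C.5}$$

with $M$ and $\Sigma$ positive definite. Adding noise preserves this form, so $f_t$ is a Gaussian density times $Q$ plus a constant.

**(b) implies (a)** trivially.

**(a) implies (c).** If uncountably many levels are flat, (C.2) gives (F1). Otherwise, Lemmas B.1, B.5 and B.6 give an uncountable set $T$ of levels with the following property: $\mathcal Z_t$ is a nonempty union of simple level sets of one form $Q_t$. Normalise the matrix $A_t$ of $Q_t$ to have trace $d$.

Either uncountably many of the $A_t$ equal $I$, or uncountably many differ from $I$. Keep only the levels of such an uncountable class. Choose $t_0$ and $t_n$ in it with $s_n=t_n-t_0\to0$ and $s_n\neq0$. Write $A,Q$ for $A_{t_0},Q_{t_0}$, and put the centre of $Q$ at $0$.

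*Step 1: factorisation at $t_0$.* Let the quadrics be $\{Q=\rho_j\}$. Take a real $v$ with $Q(v)=1$. The function $\zeta\mapsto F(\zeta v,t_0)$ has order at most 2 and vanishes at $\pm\sqrt{\rho_j}$. So the canonical product $\Xi$ with zeros $\rho_j$ has order at most 1. It is real on $\mathbb R$ and positive on $[0,\infty)$. By (A2),

$$F(z,t_0)=e^{q(z)}\,\Xi(Q(z)),$$

where $q$ is a real quadratic polynomial. Let $B$ be its Hessian.

*Step 2: motion of the quadrics.* Fix a zero $\rho$ of $\Xi$, and put $c_\rho=\Xi''(\rho)/\Xi'(\rho)$. At a point $y$ of $Y=\{Q=\rho\}$, the heat equation gives $\partial_tF=e^q\,\Xi'(\rho)\,P_\rho(y)$, where

$$P_\rho(y)=2\nabla q(y)\cdot Ay+2c_\rho\,Ay\cdot Ay+d.$$

Let $U$ be a small connected, relatively compact open piece of $Y$. By the implicit function theorem, it moves to a sheet $z(y,s)=y+O(s)$ of $\mathcal Z_{t_0+s}$. Uniformly for $y\in U$,

$$Q(z(y,s))-\rho=-sP_\rho(y)+O(s^2).\tag{C.6}$$

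Let $\mathcal P$ be the space of polynomials of degree at most 2 whose quadratic part has trace zero. Since $Y$ is irreducible, a polynomial of degree at most 2 that vanishes on $U$ is a multiple of $Q-\rho$. So $\|\pi\|=\sup_U|\pi|$ is a norm on $\mathcal P$.

At $s=s_n$ the sheet lies in a level set of $Q_{t_n}$. Its equation is $Q-\rho+\pi_n=0$, where $\pi_n\in\mathcal P$ has quadratic part $A_{t_n}-A$. By (C.6), on $U$,

$$\pi_n(y)=s_nP_\rho(y)+O(s_n^2)+O(|s_n|\,\|\pi_n\|).$$

Hence $\|\pi_n\|=O(|s_n|)$, and $\pi_n/s_n$ converges in $\mathcal P$ to $P_\rho-\lambda_\rho(Q-\rho)$ for some scalar $\lambda_\rho$. Taking quadratic parts,

$$\lim_n\frac{A_{t_n}-A}{s_n}=AB+BA+2c_\rho A^2-\lambda_\rho A.\tag{C.7}$$

The left side does not depend on $\rho$.

*Step 3: the case $A=A_{t_n}=I$.* By (C.7), $B$ is a multiple of $I$. So $f_{t_0}(x)$ is $e^{b\cdot x}$ times a radial function, for some $b$. The Laplace transform of $e^{-|y|^2/2t_0}\mu(dy)$, evaluated at $x/t_0$, is proportional to $e^{|x|^2/2t_0}f_{t_0}(x)$. This measure is therefore invariant under rotations about $t_0b$. So is $e^{-b\cdot y}\mu(dy)$, which differs from it by a function of $|y-t_0b|$. This is (F2).

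*Step 4: the case $A\neq I$.* Now $A$ and $A^2$ are linearly independent. By (C.7), $c_\rho$ has the same value $c$ at all zeros of $\Xi$. These zeros are simple, so $(\Xi''-c\,\Xi')/\Xi$ is entire. By (A3) with $\varepsilon<1/2$ and Cauchy's estimates, it is constant.

Thus $\Xi$ solves a second-order linear equation with constant coefficients. We may take the coefficients real, since $\Xi$ is real. The characteristic roots are real, since $\Xi>0$ on $[0,\infty)$. As $\Xi$ has a zero, two possibilities remain.

First, suppose $\Xi(u)=\alpha e^{\lambda_1u}+\beta e^{\lambda_2u}$ with $\lambda_1>\lambda_2$, $\alpha>0$ and $\beta\ne0$. The first term dominates at infinity, so both terms of $f_{t_0}$ are integrable. Hence

$$f_{t_0}=pN(m_1,\Sigma_1')+(1-p)N(m_2,\Sigma_2'),$$

with $p>0$, $p\ne1$ and $\Sigma_1'-\Sigma_2'$ positive definite. In the characteristic function $\hat f_{t_0}(\omega)e^{t_0|\omega|^2/2}$ of $\mu$, the second term dominates at infinity. Boundedness forces $\Sigma_2'-t_0I$ to be positive semidefinite. This is (F3).

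Second, suppose $\Xi(u)=(\alpha+\beta u)e^{\lambda u}$ with $\alpha,\beta>0$. Then $f_{t_0}$ belongs to (F4), and its characteristic function has the form (C.5). That of $\mu$ is the same expression with $\Sigma-t_0I$ in place of $\Sigma$. The polynomial factor is unbounded in every direction, so $\Sigma-t_0I$ is positive definite. This is (F4). ∎

### Proof of Corollary 3.1

Part 1 follows from Theorem 3.1, because stopping at level $t$ implies $t\in E_{\rm G}$.

For part 2, we use Huber's (1985) entropy argument. Work in the coordinates (C.1), centred and scaled to variance 1. The instrumental law is then standard normal. The numbers $D_i=D(U_i)$ are finite, since the densities are bounded, and they are positive exactly for $i\le k$.

Suppose that the marginals with indices in a proper subset $J$ of $\{1,\dots,k\}$ have been replaced. The current law has independent coordinates, distributed as $U_i$ for $i\in J$ and standard normal otherwise. A direction $\theta$ supported in $J$ has criterion zero. Scale any other direction so that $\sum_{i\notin J}\theta_i^2=1$. By data processing and (A4), its criterion is at most

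$$D\Big(\sum_{i\notin J}\theta_iU_i\Big)\le\sum_{i\notin J}\theta_i^2D_i\le\max_{i\notin J}D_i.$$

The last bound is positive, and a coordinate direction attains it. At any maximiser, the equality case of (A4) leaves a single index $i\notin J$ with $\theta_i\neq0$, and $D_i>0$.

Equality in data processing then requires the likelihood ratio of $U_i$ to be almost surely a function of $\theta_iU_i+\sum_{j\in J}\theta_jU_j$. If the last sum were nonzero, this variable and $U_i$ would have a positive joint density. The ratio would then be constant, contrary to $D_i>0$.

So each step replaces one new non-Gaussian coordinate, and the algorithm stops after exactly $k$ steps. The vectors $a_1,\dots,a_k$ of (C.1) were shown to be orthogonal. ∎

### Proof of Corollary 3.2

At a level where (3.1) is a finite sum of ridge functions, so is $\nabla\log f_t$. That level is flat by Lemma B.1. If such levels accumulate in $(0,\infty)$, then $X$ is split by (C.2).

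Conversely, if $X$ is split, (C.1) writes $\log f_t$ as a sum of $d$ smooth ridge functions. Then (3.1) has the stated form at every level. ∎
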